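# Optimal Sample Complexity of Composing Quantum Process Shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical shadows predict local properties of one unknown $n$-qubit channel from polynomially many experiments. A recent paper [arXiv:2606.12035] asserts that such data also predict the concatenation of two arbitrary channels at polynomial cost. We show that this is false and determine the true cost. For two arbitrary channels, mean squared error $\epsilon$ and failure probability $\delta$, it is $\Theta(6^n\epsilon^{-1}\log(n/\delta))$. For a product of $k$ unital channels or their adjoints, at small constant error, it is $\Lambda_k^n$ up to a polynomial factor, with explicit bases $\Lambda_k$ that increase from $\sqrt{28}$ towards $28$. Any constant rate $\gamma$ of local depolarizing noise between unital channels restores a polynomial cost, uniformly in $k$. The optimal exponent of $n$ is then $(1+o(1))\ln(1/\epsilon)/(4\gamma)$ as $\gamma,\epsilon\to0$.

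---

*Introduction.*—A large quantum process is usually assembled from components that can be tested separately, and one would like to predict the whole from those tests. For a single channel, Huang, Chen and Preskill [1] combined classical shadows [2] with low-degree learning to predict local observables, on average over inputs, from polynomially many experiments. Kunjummen *et al.* [3] proposed multiplying process shadows to represent concatenations. Tian *et al.* [4] recently developed this idea under the name shadow engineering. They state polynomial sample bounds for the adjoint $\mathcal E_1^\dagger$ and the concatenation $\mathcal E_2\circ\mathcal E_1$ of arbitrary channels.

Neither statement holds in that generality. The adjoint theorem needs unitality, and the concatenation theorem fails even for unital channels, whatever the post-processing. We replace the concatenation theorem by matching upper and lower bounds, extend it to unital products of any length, and prove a polynomial guarantee for noisy unital channels.

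Several neighboring problems have been studied. The overlap of two *states* has been estimated from independent Pauli shadows [5,6], and exponential obstructions to learning dynamics with local measurements appear in Ref. [7]. Pauli truncation simulates noisy circuits whose gates are *known* [8,9], and it learns noisy processes that can be run *as a whole* [10]. Here the components are unknown and the composite is never run.

*Background and notation.*—Let $\mathcal S$ be the set of six single-qubit stabilizer states. A *snapshot* of a channel $\mathcal E$ is a pair $(s,t)$ of elements of $\mathcal S^{\otimes n}$. The input $s$ is uniform, and $t$ is the outcome of measuring each qubit of $\mathcal E(s)$ in a random Pauli basis. Relative to the uniform distribution on pairs, a snapshot has density $2^n\mathrm{Tr}[t\,\mathcal E(s)]$.

We use the prediction task of Refs. [1,4]. A distribution $\mathcal D$ of states is *locally flat* if it is invariant under single-qubit Clifford gates. An example is the uniform distribution $\mathcal D^0$ on $\mathcal S^{\otimes n}$. An observable has *bounded degree* if it is a sum of terms on at most $\nu=O(1)$ qubits, with each qubit in $O(1)$ terms. By Corollary 4 of Ref. [1], there is a constant $\eta\ge1$ such that its Pauli coefficients have $\ell_1$ norm at most $\eta\|O\|$.

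A learner receives $N_j$ independent snapshots of each $\mathcal E_j$, and we write $N$ when these numbers are equal. It is *$(\epsilon,\delta)$-accurate* if, for each locally flat $\mathcal D$, with probability at least $1-\delta$ it outputs $h$ such that

$$
\mathbb E_{\rho\sim\mathcal D}\bigl|h(\rho,O)-\mathrm{Tr}[O\,\mathcal E_k\circ\cdots\circ\mathcal E_1(\rho)]\bigr|^2\le\epsilon
$$

for all bounded-degree $O$ with $\|O\|\le1$. Throughout, $n\ge2$, $\epsilon\le1/9$ and $\delta\le1/4$. Implicit constants may depend on $\nu$ and $\eta$. We set

$$
\epsilon_0=\frac{\epsilon}{96\eta^2},\qquad \kappa=\lfloor\log_{3/2}(1/\epsilon_0)\rfloor,\qquad L=\sum_{j\le\kappa}\binom nj6^j\le(6n+1)^\kappa .
$$

Vectors and matrices are indexed by Pauli strings $P$, with weight $|P|$ and basis vector $\mathbf e_P$. Define

$$
u(\rho)_P=\mathrm{Tr}[P\rho],\qquad D_z=\mathrm{diag}(z^{|P|}),\qquad v(s)=D_3u(s).
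$$

The transfer matrix $H_{PQ}=2^{-n}\mathrm{Tr}[P\mathcal E^\dagger(Q)]$ acts on the Pauli coefficients of observables.

*Composition framework.*—The learner has three steps.

Step (1) forms the unbiased estimate $\hat H_j=N_j^{-1}\sum_{(s,t)}v(s)v(t)^T$ of each transfer matrix $H_j$.

Step (2) estimates $y=H_1\cdots H_k\mathbf e_Q$ for each $Q$ with $1\le|Q|\le\nu$. Without noise we use the plain product, as in Ref. [3]:

$$
\hat y=\hat H_1\cdots\hat H_k\mathbf e_Q. \tag{1}
$$

With noise of rate $\gamma$, put $K_z=D_z-\mathbf e_I\mathbf e_I^T$ and $d=\lfloor\ln(1/\epsilon_0)/(2\gamma)\rfloor$. Expand $\hat H_1K_z\hat H_2\cdots K_z\hat H_k\mathbf e_Q=\sum_l\hat F_lz^l$ and use

$$
\hat y=\sum_{l\le d}\omega_l\hat F_l,\qquad \omega_l=1-e^{-2\gamma(d+1-l)}. \tag{2}
$$

Step (3) predicts $\sum_{|P|\le\kappa}\hat y_P\mathrm{Tr}[P\rho]$ for the observable $Q$. It takes the median over $O(\log(n/\delta))$ batches of data and extends linearly to $O$. Only the $\kappa$-body marginals of $\rho$ are needed.

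*Prediction performance.*—We begin with the setting of Theorem 2 of Ref. [4].

**Theorem 1 (Two arbitrary channels).** *(a) For arbitrary channels $\mathcal E_1,\mathcal E_2$, estimator (1) is $(\epsilon,\delta)$-accurate with*

$$
N_1=O\!\Bigl(\frac{L\,(14/3)^n}{\epsilon}\log\frac n\delta\Bigr),\qquad N_2=O\!\Bigl(\frac{6^n}{\epsilon}\log\frac n\delta\Bigr).
$$

*(b) Every $(\epsilon,\delta)$-accurate learner needs $N_2=\Omega(6^n\epsilon^{-1}\log(n/\delta))$, even if $\mathcal E_1$ is known. For $\epsilon$ below an absolute constant, it also needs $N_1N_2\ge28^n/18$.*

*In particular, for $N_1=N_2$ and $\epsilon\ge2^{-n/50}$, the sample complexity is $\Theta(6^n\epsilon^{-1}\log(n/\delta))$.*

The error bound in Ref. [4] is $\epsilon+\max(\|O^{(\rm low)}\|^2,1)\epsilon'$, where $O^{(\rm low)}$ is the low-degree part of the evolved observable. Our hard instances have $\|O^{(\rm low)}\|\le1$, so part (b) contradicts that theorem at $\epsilon=\epsilon'=1/18$. The argument given there needs accurate output estimates for all $6^n$ stabilizer inputs of $\mathcal E_2$, but at most $N_2$ of these inputs are sampled.

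The adjoint of a channel is again a channel exactly when the channel is unital. Exchanging $s$ and $t$ then turns a snapshot of $\mathcal E$ into one of $\mathcal E^\dagger$. The next theorem therefore covers every word in unital channels and their adjoints, with a separate batch of data for each occurrence.

**Theorem 2 (Any number of unital channels).** *Let*

$$
\Lambda_2=28^{1/2},\qquad \Lambda_3=28^{2/3},\qquad \Lambda_k=28\,(9/28)^{1/(k-2)}\quad(k\ge4).
$$

*(a) For unital $\mathcal E_1,\dots,\mathcal E_k$, estimator (1) is $(\epsilon,\delta)$-accurate with $N=O(kL\Lambda_k^n\epsilon^{-1}\log(n/\delta))$.*

*(b) There is $\epsilon_k>0$, depending only on $k$, such that for $\epsilon\le\epsilon_k$ every accurate learner needs $N\ge\Lambda_k^n/36$.*

The first three bases are approximately $5.29$, $9.22$ and $15.87$.

Let $\mathcal N_\gamma$ be local depolarizing noise, $P\mapsto e^{-\gamma|P|}P$. Call a sequence of channels *$\gamma$-damped* if $\mathcal E_j=\mathcal N_{\beta_j}\circ\mathcal U_j\circ\mathcal N_{\alpha_j}$, where the $\mathcal U_j$ are unital channels, $\alpha_j,\beta_j\ge0$, and $\beta_j+\alpha_{j+1}\ge\gamma$ for $j<k$. The learner knows only $\gamma$. No locality, randomness or bound on circuit size is assumed of the $\mathcal U_j$.

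**Theorem 3 (Polynomial cost under noise).** *Fix $\gamma>0$ and $\epsilon$, and let implicit constants depend on them.*

*(a) For $\gamma$-damped sequences of any length $k\ge2$, estimator (2) runs in polynomial time and is $(\epsilon,\delta)$-accurate with*

$$
N=O\bigl(n^{d/2+\kappa}\log(n/\delta)\bigr),\qquad \frac d2+\kappa\le\Bigl(\frac1{4\gamma}+\frac52\Bigr)\ln\frac1{\epsilon_0}.
$$

*The bound is uniform in $k$.*

*(b) If $p=\frac1{4\gamma}\ln\frac1{12\epsilon}-\frac k2$ is positive, every accurate learner needs $N=\Omega(n^p)$.*

For fixed $k$, both exponents equal $(1+o(1))\ln(1/\epsilon)/(4\gamma)$ as $\gamma,\epsilon\to0$. About $n^d$ Pauli coefficients survive the noise at a junction, and the cost is essentially the square root of that number.

*Applications and limits.*—Suppose $\mathcal E=\mathcal N_\gamma\circ\mathcal U$ with $\mathcal U$ unitary. Theorem 3 then predicts every power $\mathcal E^k$ and the echo $\mathcal E^\dagger\circ\mathcal E$ at polynomial cost. These are noisy versions of the two composites used in the experiments of Ref. [4]. The concatenation tests reported there have $n\le4$ and $N\ge10^4>6^4$, so they do not conflict with Theorem 1.

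Theorem 2 shows that Theorem 3 needs noise. Unitality is needed as well.

**Proposition 4 (Nonunital channels).** *(a) For every fixed $\gamma$, if $\mathcal U_1$ may be nonunital, predicting a $\gamma$-damped pair takes $e^{\Omega(n)}$ snapshots.*

*(b) Predicting $\mathrm{Tr}[Z_1\mathcal E^\dagger(\rho)]$ for arbitrary channels $\mathcal E$ takes $\Omega((4/3)^n)$ snapshots. This holds even when each fixed-degree truncation of $\mathcal E(Z_1)$ has norm $o(1)$.*

Part (b) contradicts Theorem 1 of Ref. [4] as stated. For unital channels, the sample bound in that theorem follows from Ref. [1] by exchanging $s$ and $t$. All proofs are given in the Supplemental Material.

*Conclusion.*—We have determined the cost of composing process shadows up to constants for two arbitrary channels, up to polynomial factors for any fixed number of unital channels, and to leading order in the exponent for noisy unital channels. The exact base for three or more nonunital channels remains open. Our lower bounds concern the snapshot data of Refs. [1,4], and other experimental designs may cost less.

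---

# Supplemental Material

## I. Composition framework

Vectors carry the Euclidean norm. Matrices carry the operator norm, or the Frobenius norm when marked $F$.

### A. From Pauli coefficients to predictions

We recall two facts from Ref. [1]. Let $\mathcal D$ be locally flat and put $\mu_P=\mathbb E_{\mathcal D}\mathrm{Tr}[P\rho]^2$. Invariance under Pauli conjugation removes cross terms, so

$$
\mathbb E_{\mathcal D}(u(\rho)\cdot a)^2=\sum_P\mu_Pa_P^2. \tag{S1}
$$

Clifford invariance makes $\mu_P$ depend only on the support of $P$. The squared expectations of the $3^{|P|}$ strings with that support sum to at most $2^{|P|}$. Hence $\mu_P\le(2/3)^{|P|}$. For $\mathcal D^0$ we have $\mu_P=3^{-|P|}$.

Let $G=\mathrm{diag}(\mu_P\mathbf 1_{|P|\le\kappa})$ and $\|a\|_G^2=a^\dagger Ga$. Each $v(s)$ has exactly one nonzero entry per support. Therefore

$$
G\preceq I,\qquad \mathrm{tr}\,G\le\mathrm{tr}(D_3G)\le L,\qquad v(s)^TGv(s)\le L. \tag{S2}
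$$

**Lemma 1 (Reduction).** *If one batch of data gives $\mathbb E\|\hat y-y\|_G^2\le2\epsilon_0$ for every $Q$ with $1\le|Q|\le\nu$, then step (3) is $(\epsilon,\delta)$-accurate.*

*Proof.* The vector $y$ represents an observable of norm at most one, so $\|y\|\le1$. By (S1), dropping weights above $\kappa$ adds at most $(2/3)^{\kappa+1}\le\epsilon_0$ to the mean squared error. Call a batch good if its total mean squared error is at most $24\epsilon_0$. By Markov's inequality, a batch is good with probability at least $7/8$.

Take an odd number $B$ of batches. By Hoeffding's inequality, at least $3B/4$ are good except with probability $e^{-B/32}$. At each $\rho$, at least $B/4$ good batches then err by at least as much as the median. The squared error of the median is thus at most $4/B$ times the sum of the squared errors of the good batches. Its mean is at most $96\epsilon_0$.

There are at most $(4n)^\nu$ strings $Q$, so $B=O(\log(n/\delta))$ handles all of them. The identity is predicted exactly. The triangle inequality gives error at most $96\eta^2\epsilon_0=\epsilon$ for every $O$. ∎

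### B. Second moments of a snapshot

The snapshot density equals $u(s)^THu(t)$. For uniform $s$ we have $\mathbb E\,v(s)u(s)^T=I$ and $\mathbb E\,v(s)v(s)^T=D_3$. Hence $Y=v(s)v(t)^T$ has mean $H$.

For real vectors $x$ and Hermitian matrices $M$, define

$$
\Sigma(x)=\mathbb E_s\bigl[(u(s)\cdot x)\,v(s)v(s)^T\bigr],\qquad \Sigma^*(M)=\mathbb E_s\bigl[(v(s)^TMv(s))\,u(s)\bigr],
$$

with $s$ uniform. Then $\mathrm{tr}[M\Sigma(x)]=\Sigma^*(M)\cdot x$. Inserting the snapshot density gives

$$
\mathbb E[YMY^T]=\Sigma\bigl(H\,\Sigma^*(M)\bigr). \tag{S3}
$$

**Lemma 2 (Moment inequalities).**

*(i) For $r>0$, $\|D_r^{1/2}\Sigma(x)D_r^{1/2}\|_F\le(1+27r^2)^{n/2}\|x\|$.*

*(ii) For diagonal $M$, $\Sigma^*(M)=\mathrm{tr}(D_3M)\,\mathbf e_I$.*

*(iii) For $M\succeq0$, $\|\Sigma^*(M)\|\le\min\{3^n\,\mathrm{tr}M,\ \mathrm{tr}(D_5M)\}$.*

*Proof.* The map in (i) is the $n$th tensor power of the one-qubit map

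$$
\mathbf e_I\mapsto\mathrm{diag}(1,3r,3r,3r),\qquad \mathbf e_\sigma\mapsto\sqrt r\,(\mathbf e_I\mathbf e_\sigma^T+\mathbf e_\sigma\mathbf e_I^T)\quad(\sigma=X,Y,Z).
$$

The four images are orthogonal. Their squared norms are $1+27r^2$ and $2r\le1+27r^2$, which proves (i). Only the image of $\mathbf e_I$ has a nonzero diagonal, which proves (ii).

For (iii), let $(\alpha,\beta)$ be $(3,3)$ or $(1,5)$. For real vectors put

$$
\|a\|_*^2=\sum_P\alpha^{n-|P|}\beta^{|P|}a_P^2,\qquad W_n(a,b)=\mathbb E_s[(v(s)\cdot a)(v(s)\cdot b)\,u(s)].
$$

We prove $\|W_n(a,a)\|\le\|a\|_*^2$ by induction, the case $n=0$ being trivial. Polarization and rescaling turn the hypothesis for $n-1$ into $\|W_{n-1}(a,b)\|\le\|a\|_*\|b\|_*$.

Split $a=(a_I,a_X,a_Y,a_Z)$ according to the last qubit. Averaging over that qubit shows that the blocks of $W_n(a,a)$ are

$$
W_{n-1}(a_I,a_I)+3\sum_\sigma W_{n-1}(a_\sigma,a_\sigma)\qquad\text{and}\qquad 2W_{n-1}(a_I,a_\sigma)\quad(\sigma=X,Y,Z).
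$$

With $p_0=\|a_I\|_*^2$ and $p_1=\sum_\sigma\|a_\sigma\|_*^2$, it follows that

$$
\|W_n(a,a)\|^2\le(p_0+3p_1)^2+4p_0p_1\le(\alpha p_0+\beta p_1)^2=\|a\|_*^4 .
$$

Finally, replacing $M$ by its real part changes neither its diagonal nor $\Sigma^*(M)$. That real part is a sum of matrices $aa^T$ with $a$ real, so the triangle inequality gives (iii). ∎

### C. Variance of a product

Put $\Delta_j=\hat H_j-H_j$. We use the Hoeffding decomposition

$$
\hat H_1\cdots\hat H_k\mathbf e_Q-y=\sum_{\emptyset\ne J\subseteq[k]}y_J, \tag{S4}
$$

where $y_J$ has the factor $\Delta_j$ for $j\in J$ and $H_j$ otherwise. The $\Delta_j$ are independent and centered, so distinct terms are orthogonal in expectation. This remains true when fixed matrices are inserted between the factors.

**Lemma 3 (Variance bound).** *Let $\Delta_1,\dots,\Delta_m$ come from unital channels, with $N$ snapshots each. Fix a complex vector $c$ and complex matrices $C_0,\dots,C_{m-1}$. Suppose that $C_i=D_r^{1/2}C_i'D_r^{1/2}$ with $\|C_i'\|\le1$ for $1\le i<m$. Then*

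$$
\mathbb E\|C_0\Delta_1C_1\cdots C_{m-1}\Delta_mc\|_G^2\le\frac{(1+27r^2)^{n(m-1)}}{N^m}\,\|\Sigma^*(C_0^\dagger GC_0)\|\,\|\Sigma^*(cc^\dagger)\|.
$$

*Proof.* For unital $\mathcal E$, the map $\mathcal E^\dagger$ preserves trace. Taking the trace of Kadison's inequality $\mathcal E^\dagger(A)^2\preceq\mathcal E^\dagger(A^2)$ gives $\|H\|\le1$.

For $M\succeq0$, Eq. (S3) gives

$$
\mathbb E[\Delta M\Delta^T]=N^{-1}\bigl(\mathbb E[YMY^T]-HMH^T\bigr)\preceq N^{-1}\Sigma(H\Sigma^*(M)).
$$

By (S3), the right side is a positive linear map of $M$, so the inequality can be iterated from right to left. Put $T_i(x)=\Sigma^*(C_i\Sigma(x)C_i^\dagger)$. The expectation in the lemma is then at most

$$
N^{-m}\,\Sigma^*(C_0^\dagger GC_0)\cdot H_1T_1H_2\cdots T_{m-1}H_m\Sigma^*(cc^\dagger).
$$

Write $\Sigma_r(x)=D_r^{1/2}\Sigma(x)D_r^{1/2}$. By Lemma 2(i),

$$
|x'\cdot T_i(x)|=\bigl|\mathrm{tr}[\Sigma_r(x')C_i'\Sigma_r(x)C_i'^\dagger]\bigr|\le(1+27r^2)^n\|x'\|\|x\|.
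$$

Thus $\|T_i\|\le(1+27r^2)^n$, and the claim follows. ∎

## II. Three cases of composition

All lower bounds use the input distribution $\mathcal D^0$. For traceless Hermitian $A,B$ of norm at most one, define

$$
\mathcal E_{A,B}(\rho)=2^{-n}\bigl(\mathrm{Tr}[\rho]\,I+\mathrm{Tr}[A\rho]\,B\bigr).
$$

This is a unital channel: it measures $(I\pm A)/2$ and prepares $(I\pm B)/2^n$. Its snapshot density is $1+\mathrm{Tr}[As]\mathrm{Tr}[Bt]$. For traceless $C$ it satisfies $\mathcal E_{A,B}^\dagger(C)=2^{-n}\mathrm{Tr}[BC]\,A$.

### A. Two arbitrary channels

*Proof of Theorem 1(a).* We bound the three terms in (S4). Let $(s,t)$ and $(s',t')$ be snapshots of $\mathcal E_1$ and $\mathcal E_2$. The quantity $v(t')_Q^2$ depends only on the measurement basis, so $\mathbb E[v(t')_Q^2\mid s']=3^{|Q|}\le3^\nu$.

For the first term, every state $\sigma$ satisfies

$$
\mathbb E(u(\sigma)\cdot v(s'))^2=\sum_P3^{|P|}\mathrm{Tr}[P\sigma]^2\le6^n .
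$$

Together with (S1), this gives

$$
\mathbb E\|H_1\Delta_2\mathbf e_Q\|_G^2\le\mathbb E\,\mathbb E_{\mathcal D}\bigl(u(\mathcal E_1(\rho))\cdot\Delta_2\mathbf e_Q\bigr)^2\le3^\nu6^n/N_2 .
$$

For the second term, let $c=H_2\mathbf e_Q$, so that $\|c\|\le1$. The outcome $t$ has density $u(t)\cdot x$, where $x=u(\mathcal E_1(I/2^n))$ and $\|x\|^2\le2^n$. By (S2) and Lemma 2(iii),

$$
\mathbb E\|\Delta_1c\|_G^2\le\frac L{N_1}\,\mathbb E(v(t)\cdot c)^2=\frac L{N_1}\,x\cdot\Sigma^*(cc^T)\le\frac{L(3\sqrt2)^n}{N_1}.
$$

For the third term, every $t$ satisfies $\mathbb E_{s'}(v(t)\cdot v(s'))^2=v(t)^TD_3v(t)=28^n$. Hence

$$
\mathbb E\|\Delta_1\Delta_2\mathbf e_Q\|_G^2\le\frac{L}{N_1N_2}\mathbb E\bigl[(v(t)\cdot v(s'))^2v(t')_Q^2\bigr]\le\frac{3^\nu L\,28^n}{N_1N_2}.
$$

Take $N_2\ge2\cdot3^\nu6^n/\epsilon_0$ and $N_1\ge2L(14/3)^n/\epsilon_0$ per batch. Since $3\sqrt2<14/3=28/6$, each term is at most $\epsilon_0/2$, and Lemma 1 applies.

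For the last sentence of the theorem, note that $L\le60^\kappa(1+6/60)^n$. This is $O((9/7)^n)$ when $\epsilon\ge2^{-n/50}$, so that $L(14/3)^n=O(6^n)$. ∎

*Proof of Theorem 1(b).* Let $\mathcal E_1$ replace its input by the GHZ state, and let $\Gamma=|0^n\rangle\langle1^n|+|1^n\rangle\langle0^n|$. Put $\tau=3\sqrt\epsilon\le1$. Under hypothesis $0$, the channel $\mathcal E_2$ is completely depolarizing. Under hypothesis $i\in[n]$, it is $\mathcal E_{\tau\Gamma,Z_i}$.

Under hypothesis $i$, the composite evolves $Z_l$ to $\tau\mathbf 1_{i=l}I$. Since $\tau>2\sqrt\epsilon$, the sets $\mathcal A_0,\dots,\mathcal A_n$ of predictors that are accurate under the respective hypotheses are disjoint. Let $\mathbb P_i$ be the law of the data and the learner's output. Some $i\ge1$ has $\mathbb P_0(\mathcal A_i)\le\delta/n$, while $\mathbb P_i(\mathcal A_i)\ge3/4$. Data processing yields

$$
\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\ge\tfrac34\ln(n/\delta)-\ln2\ge\tfrac14\ln(n/\delta).
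$$

Every Pauli string in $\Gamma$ has weight $n$, and the squared coefficients sum to $2^{1-n}$. So $\mathbb E_s\mathrm{Tr}[\Gamma s]^2=2\cdot6^{-n}$. Bounding the divergence of each snapshot by its $\chi^2$ divergence gives

$$
\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le N_2\tau^2\cdot2\cdot6^{-n}\cdot\tfrac13=6\epsilon N_26^{-n}.
$$

Thus $N_2\ge6^n\ln(n/\delta)/(24\epsilon)$. The bound on $N_1N_2$ is proved at the end of the next subsection. ∎

### B. Any number of unital channels

*Proof of Theorem 2(a).* Let $|J|=m$, and let $q\in\{0,1,2\}$ count the elements of $\{1,k\}$ outside $J$. Apply Lemma 3 with $r=1$, and bound the end factors by Lemma 2 and (S2).

- The left factor is at most $L$ if $1\in J$, and at most $3^nL$ otherwise.
- The right factor is at most $3^\nu$ if $k\in J$, and at most $3^n$ otherwise.

Hence $\mathbb E\|y_J\|_G^2\le3^\nu L\,(3^q28^{m-1})^nN^{-m}$. Since $m\le k-q$,

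$$
(3^q28^{m-1})^{1/m}\le28\,(3^q/28)^{1/(k-q)}.
$$

The right side decreases with $q$ when $3^k<28$ and increases with $q$ when $3^k>28$. Its maximum is therefore $\Lambda_k$. For $N\ge k\Lambda_k^n$, summing over $J$ gives

$$
\mathbb E\|\hat y-y\|_G^2\le3^\nu L\bigl[(1+\Lambda_k^n/N)^k-1\bigr]\le2\cdot3^\nu Lk\Lambda_k^n/N .
$$

Lemma 1 completes the proof. ∎

For the lower bound we hide a sign in a chain of random observables. Fix $m\ge2$, a Pauli string $R\ne I$ and $0<\zeta\le1/2$. With independent uniform signs $\theta$ and $x_{j,P}$, let

$$
A_0=\theta R,\qquad A_m=R,\qquad A_j=\zeta\,28^{-n/2}\sum_{P\ne I}3^{|P|}x_{j,P}\,P\quad(0<j<m).
$$

For $0<j<m$ we have $|\mathrm{Tr}[A_js]|\le\zeta\,4^n28^{-n/2}\le1/2$. So for every choice of signs and $1\le j\le m$, the function $1+\mathrm{Tr}[A_{j-1}s]\mathrm{Tr}[A_jt]$ is a probability density bounded below by $1/2$. The data consist of $N_j$ samples from the $j$th density.

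The next lemma uses the information-percolation method of Refs. [11,12], in the channel-comparison form of Ref. [11].

**Lemma 4 (Hidden sign).** *Measure information in bits. If all $N_j=N\le28^n/16$, then*

$$
I(\theta;\mathrm{data})\le2\cdot9^{-|R|}(8N)^m\,28^{-n(m-1)}.
$$

*If $m=2$, then $I(\theta;\mathrm{data})\le16\cdot9^{-|R|}N_1N_2\,28^{-n}$ for all $N_1,N_2$.*

*Proof.* Form a layered graph whose vertices in layer $j$ are the Pauli terms of $A_j$, with all edges between adjacent layers. Layers $0$ and $m$ each have one vertex, carrying the signs $\theta$ and $+1$. A vertex $a$ has a sign $x_a$ and a weight $w_a$, defined as its squared coefficient times $3^{-|P|}$. The two end vertices have weight $3^{-|R|}$. In each interior layer,

$$
\sum_aw_a^2\le28^{-2n}\sum_P9^{|P|}=28^{-n}. \tag{S5}
$$

We compare a sample from the $j$th density with an *edge observation*. An edge observation selects an edge $ab$ between layers $j-1$ and $j$ with probability $4w_aw_b$, and reveals that edge together with $x_ax_b$. These probabilities sum to at most $4/9$. With the remaining probability it reveals nothing.

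Let $\pi,\pi'$ be any two distributions of the signs, and put $\xi_{ab}=\mathbb E_\pi x_ax_b-\mathbb E_{\pi'}x_ax_b$. The two laws of a sample have densities at least $1/2$. Orthogonality of the functions $u(s)_Pu(t)_{P'}$ then gives, in nats,

$$
\mathrm{KL}\le\chi^2\le2\sum_{ab}w_aw_b\,\xi_{ab}^2 .
$$

By Pinsker's inequality, the divergence between the two laws of an edge observation is at least $\sum_{ab}4w_aw_b\,\xi_{ab}^2/2$, which is the same quantity.

Now single out one sample. Take $\pi$ to be the law of the signs given $\theta$ and all other observations, and $\pi'$ their law given only the other observations. Averaging the comparison shows that replacing the sample by an edge observation cannot decrease its conditional mutual information with $\theta$. By the chain rule, we may replace all samples, one at a time, without decreasing $I(\theta;\mathrm{data})$.

The set of revealed edges is independent of the signs. If it does not connect the two end vertices, flip every sign in the component of the layer-$0$ vertex. This preserves all observations and reverses $\theta$. The information is therefore at most the probability that the ends are connected.

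Each observation reveals at most one edge. A given simple path is thus revealed with probability at most the product of $4N_jw_aw_b$ over its edges. A path with $\ell\ge m$ edges has $\ell-1$ interior vertices and one of at most $2^\ell$ sequences of layers. By (S5), the connection probability is at most

$$
9^{-|R|}\sum_{\ell\ge m}(8N)^\ell\,28^{-n(\ell-1)},
$$

and the series has ratio at most $1/2$. For $m=2$, every simple path between the ends has two edges, which gives the second bound. ∎

*Proof of Theorem 2(b).* We first check that the $A_j$ usually define channels. Equation (1.11) of Ref. [13] states that, for Hermitian $2^n\times2^n$ matrices $B_i$ and independent standard Gaussians $g_i$,

$$
\mathbb E\Bigl\|\sum_ig_iB_i\Bigr\|\le C\Bigl\|\sum_iB_i^2\Bigr\|^{1/2}+Cn^{3/2}\sup_{\|M\|_F\le1}\Bigl(\sum_i|\mathrm{Tr}[B_iM]|^2\Bigr)^{1/2},
$$

with $C$ universal. By Jensen's inequality, the same holds for random signs with an extra factor $\sqrt{\pi/2}$. For an interior $A_j$, the first square root is at most $\zeta$ and the supremum is $\zeta(9/14)^{n/2}$. Thus $\mathbb E\|A_j\|\le C'\zeta$ for a universal $C'\ge1$. Choose $\zeta=1/(20C'k)$. For $m\le k$, all $\|A_j\|\le1$ with probability at least $19/20$.

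On that event, use the channels $\mathcal E_{A_{j-1},A_j}$, $1\le j\le m$, in this order.

- For $k\le3$, take $m=k$ and $R=Z_1$.
- For $k\ge4$, take $m=k-2$ and $R=Z^{\otimes n}$. Place the fixed channel $\mathcal E_{Z_1,R}$ first and the fixed channel $\mathcal E_{R,Z_1}$ last. Their snapshots carry no information.

In both cases $9^{|R|}28^{n(m-1)}\ge\Lambda_k^{nm}$. The composite evolves $Z_1$ to $\theta\tau Z_1$, where

$$
\tau=[\zeta^2(1-28^{-n})]^{m-1}\ge(\zeta^2/2)^{k-1}.
$$

If $\epsilon<\tau^2/3$, Cauchy–Schwarz shows that an accurate predictor satisfies

$$
\mathrm{sgn}\,\mathbb E_{\mathcal D^0}\bigl[h(\rho,Z_1)\mathrm{Tr}[Z_1\rho]\bigr]=\theta. \tag{S6}
$$

Set $\epsilon_k=(\zeta^2/2)^{2k-2}/4$. For $\epsilon\le\epsilon_k$, an accurate learner recovers $\theta$ with probability at least $\frac34\cdot\frac{19}{20}>0.7$. Fano's inequality gives $I(\theta;\mathrm{data})>1/10$. By Lemma 4, either $N>28^n/16$ or $(8N)^m\ge\Lambda_k^{nm}/20$. Each alternative implies $N\ge\Lambda_k^n/36$.

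For $k=2$, the second bound of Lemma 4 gives $N_1N_2\ge\frac9{160}28^n\ge28^n/18$. This also completes Theorem 1(b). ∎

### C. Damped sequences

Write $\lambda=e^{-\gamma}$. Truncation by total path weight follows Ref. [8]. The multipliers $\omega_l$ are classical in the approximation of bounded analytic functions [14].

*Proof of Theorem 3(a).* We bound the bias first. Let

$$
F(z)=H_1K_zH_2\cdots K_zH_k\mathbf e_Q=\sum_lF_lz^l .
$$

Then $\mathbb E\hat F_l=F_l$. Also $F(1)=y$, because adjoints of unital channels preserve tracelessness. For $|z|\le1/\lambda$, every junction matrix $D_{e^{-\beta_j}}K_zD_{e^{-\alpha_{j+1}}}$ is a contraction, so $\|F(z)\|\le1$.

The Poisson kernel $\mathsf P(\varphi)=\sum_{l\in\mathbb Z}\lambda^{|l|}e^{il\varphi}$ is nonnegative and has mean one. Comparing coefficients gives

$$
y-\sum_{l\le d}\omega_lF_l=\lambda^{d+1}\int_0^{2\pi}F(e^{i\varphi}/\lambda)\,e^{-i(d+1)\varphi}\,\mathsf P(\varphi)\,\frac{d\varphi}{2\pi}.
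$$

The squared bias is therefore at most $\lambda^{2(d+1)}\le\epsilon_0$.

Each $K_z$ is divisible by $z$. If $k>d+1$, then $\hat y=0$ and there is no variance. So assume $k\le d+1$, and decompose $\sum_l\hat F_lz^l-F(z)=\sum_Jy_J(z)$ as in (S4).

Let $|z|=r\le5^{-1/2}$. Since $K_z=D_r^{1/2}K_{z/r}D_r^{1/2}$, Lemma 3 applies. If $1\notin J$, the left matrix has the form $C_0=C'K_z$ with $\|C'\|\le1$. Since $K_zD_5K_z^\dagger\preceq I$, Lemma 2(iii) bounds the left factor by $\mathrm{tr}\,G\le L$. In the same way, the right factor is at most one if $k\notin J$. Lemma 2(ii) covers the remaining cases. Thus

$$
\mathbb E\|y_J(z)\|_G^2\le3^\nu L\,(1+27r^2)^{n(|J|-1)}N^{-|J|}.
$$

Write $y_J(z)=\sum_ly_{J,l}z^l$. Since $0\le\omega_l\le1$, Cauchy–Schwarz and Parseval's identity give

$$
\Bigl\|\sum_{l\le d}\omega_ly_{J,l}\Bigr\|_G^2\le2r^{-2d}\int_0^{2\pi}\|y_J(re^{i\varphi})\|_G^2\,\frac{d\varphi}{2\pi}.
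$$

The radius may be chosen separately for each $J$. Take $r^2=1/5$ when $|J|=1$, and $r^2=1/(27n)$ otherwise. In the second case $(1+27r^2)^n\le e$. For $N\ge ek$ we have $\sum_{m\ge2}\binom kme^{m-1}N^{-m}\le2k^2/N^2$. Hence

$$
\mathbb E\|\hat y-y\|_G^2\le\epsilon_0+2\cdot3^\nu L\Bigl[\frac{k\,5^d}{N}+\frac{2k^2(27n)^d}{N^2}\Bigr].
$$

Because $k\le d+1$, this is at most $2\epsilon_0$ for some $N=O(L+\sqrt L\,n^{d/2})=O(n^{d/2+\kappa})$. Lemma 1 gives the sample bound. Only Pauli strings of weight at most $\max(d,\kappa,\nu)$ enter the prediction, so the running time is polynomial. ∎

The square-root threshold below parallels the one for estimating explained variance in linear regression [15].

*Proof of Theorem 3(b).* Let $w$ be the largest odd integer with $\lambda^{2(w+k-2)}>12\epsilon$. Then $w\ge2p>0$. Put $M=\binom nw$. With independent standard Gaussians $g_S$, define functions on $\{\pm1\}^n$ by

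$$
g(b)=M^{-1/2}\sum_{|S|=w}g_S\prod_{i\in S}b_i,\qquad f=\mathrm{sgn}\,g .
$$

Let $\Phi$ be the diagonal observable with entries $f(b)$. It is traceless because $f$ is odd. For a uniform sign $\theta$, consider the $\gamma$-damped sequence

$$
\mathcal E_1=\mathcal N_\gamma\circ\mathcal E_{\theta Z_1,\Phi},\qquad \mathcal E_2=\mathcal E_{\Phi,Z_1},\qquad \mathcal E_j=\mathcal N_\gamma\quad(j\ge3).
$$

It evolves $Z_1$ to $\theta\tau Z_1$. In terms of Fourier coefficients and norms on the uniform cube,

$$
\tau=\lambda^{k-2}\sum_S\lambda^{|S|}\hat f(S)^2\ge\lambda^{w+k-2}\,\frac{\|g\|_1^2}{\|g\|_2^2}.
$$

The inequality follows by projecting $f$ onto $g$.

Both norms are $M^{-1/2}$-Lipschitz functions of the $g_S$. Moreover, $\mathbb E\|g\|_1=\sqrt{2/\pi}$ and $\mathbb E\|g\|_2^2=1$. By Gaussian concentration, the ratio tends to $2/\pi>1/2$ in probability as $n\to\infty$. So $\tau^2/3>\epsilon$ with probability $1-o(1)$. By (S6), an accurate learner recovers $\theta$ with probability at least $3/4-o(1)$.

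Snapshots can be simulated from labeled uniform points of the cube, as follows.

- Given $(b,\ell)$ with $\ell=\theta f(b)$, measure $Z_1$ on the input to obtain $o=\pm1$, and prepare the basis state $o\ell b$. Since $f$ is odd, this implements $\mathcal E_{\theta Z_1,\Phi}$.
- Given $(b,f(b))$, draw $s$ from its conditional law given computational-basis outcome $b$, and obtain $t$ by measuring $(I+f(b)Z_1)/2^n$. This gives a snapshot of $\mathcal E_2$.

It therefore suffices to consider a learner who sees $2N$ uniform points, together with the values of $\theta g$ at the first $N$ and of $g$ at the others. Given the points and $\theta$, these values are centered Gaussian with covariance $I+E$. The matrix $E$ has zero diagonal, and $\mathbb EE_{ij}^2=1/M$ for $i\ne j$.

If $\|E\|_F\le1/2$, the divergence from the standard Gaussian is $\frac12[\mathrm{tr}E-\ln\det(I+E)]\le\frac12\|E\|_F^2$. Pinsker's inequality in that case, and the trivial bound otherwise, give total variation distance at most $2\|E\|_F$. Its average over the points is at most $4N/\sqrt M$. The laws for $\theta=\pm1$ are thus within $8N/\sqrt M$ of each other.

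Recovering $\theta$ requires distance at least $1/2-o(1)$. Hence $N=\Omega(\sqrt M)=\Omega(n^p)$. ∎

## III. Nonunital channels

Both parts of Proposition 4 use the following consequence of Pinsker's inequality. If two laws can be distinguished with success probability $3/4$, then one of them has divergence at least $1/8$ from any given reference law.

*Proof of Proposition 4(a).* Let $\mathcal E_1$ reset its input to $|0^n\rangle$ and then apply $\mathcal N_\gamma$. Let $\Phi$ be diagonal, with entry $\mathrm{sgn}(\sum_ib_i)$ when $|\sum_ib_i|\ge\lambda n/2$ and zero otherwise. Take $\mathcal E_2=\mathcal E_{\theta\Phi,Z_1}$.

By Hoeffding's inequality, the composite evolves $Z_1$ to $\theta\tau I$ with $\tau\ge1-2e^{-\lambda^2n/8}$. For large $n$, an accurate predictor therefore reveals $\theta$. A snapshot of $\mathcal E_2$ has $\chi^2$ divergence at most $2^{-n}\mathrm{Tr}\,\Phi^2\le2e^{-\lambda^2n/8}$ from the uniform law. Hence $N_2\ge e^{\lambda^2n/8}/16$. ∎

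*Proof of Proposition 4(b).* Put $\tau=(3/4)^{n/2}$ and

$$
\mathcal E(\rho)=\mathrm{Tr}\Bigl[\tfrac{I+\theta\tau Z_1}2\rho\Bigr]\,|0^n\rangle\langle0^n|+\mathrm{Tr}\Bigl[\tfrac{I-\theta\tau Z_1}2\rho\Bigr]\,|1^n\rangle\langle1^n| .
$$

Then $\mathcal E(Z_1)=\theta\tau\sum_{|S|\text{ odd}}\prod_{i\in S}Z_i$. Its truncation to any fixed degree $j$ has norm at most $\tau(n+1)^j=o(1)$.

Under $\mathcal D^0$, the target $\mathrm{Tr}[Z_1\mathcal E^\dagger(\rho)]=\mathrm{Tr}[\mathcal E(Z_1)\rho]$ has mean square

$$
\tfrac12\tau^2\bigl[(4/3)^n-(2/3)^n\bigr]\ge\tfrac14>\epsilon .
$$

An accurate predictor therefore reveals $\theta$. The likelihood ratio of a snapshot against the channel with $\tau=0$ lies in $[1-\tau,1+\tau]$, so its divergence is at most $\tau^2$. Hence $N\ge(4/3)^n/8$. ∎
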